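# When Minimum Dispersion Learning of Stable Graphical Models Agrees with BIC

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable graphical ($\alpha$-SG) models are linear Bayesian networks driven by $\alpha$-stable noise. Misra and Kuruoglu proposed learning them with the *minimum dispersion criterion* (MDC), computed from $l_p$ norms of residuals, and showed that it matches the *Bayesian information criterion* (BIC) up to $o(N)$ on $N$ samples. That precision does not determine which graph is selected. We prove that, for $0<\alpha<2$ and $p>0$, the two criteria asymptotically select the same graph in every model if and only if $(\alpha-1)/2<p<2$. The selected graph is then the true one. For $p<(\alpha-1)/2$, MDC returns a complete graph, whatever the true graph is. For every $0<p<2$ we also determine exactly which sublinear edge penalties give consistency.

## 1. Introduction

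Stable distributions are standard models for impulsive data in signal processing, finance and genomics. Misra and Kuruoglu (2014) used them as the noise in linear Bayesian networks. Since stable densities generally have no closed form, they replaced BIC (Schwarz, 1978) by MDC. Their main theorem shows that, for two fixed networks, the score differences under the two criteria agree up to $o(N)$. Their algorithm, `StabLe`, evaluates MDC through the $l_p$ norms of fitted residuals. However, a superfluous edge is penalized by only $\frac12\log N$, so an $o(N)$ comparison cannot decide whether it is kept.

In this paper we compare the optimized scores on the scale at which the graph is chosen. We find the exact order of the gain from a superfluous edge for all $0<\alpha<2$ and $0<p<2$. It has a phase transition at $p=(\alpha-1)/2$, and this yields necessary and sufficient conditions on both the exponent and the penalty.

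The closest results concern $p=1$. Chaudhuri et al. (2026a) prove consistent graph selection with a Laplace working likelihood. They allow Gaussian scale mixtures of finite variance, which excludes every stable law with $\alpha<2$. Chaudhuri et al. (2026b) need only a finite mean, but compare the true coefficient matrix with one fixed competitor at a time. Non-Gaussian noise has long been known to identify the graph (Shimizu et al., 2006). Under heavy tails, a causal order can be estimated from extremes (Gnecco et al., 2021; Krali, 2025), or identified from a known common noise density (Shah et al., 2026). Our analysis also has precedents in regression. Davis et al. (1992) found the rate $N^{-1/\alpha}$ for M-estimators in autoregressions of infinite variance, and Lai and Lee (2005) studied the nonstandard asymptotics of $l_p$ regression for small $p$. To our knowledge, the threshold $(\alpha-1)/2$ and the characterization of consistent penalties are new.

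Section 2.1 sets up the model and the scores. Sections 2.2 and 2.3 treat graphs with missing and with superfluous edges. Section 2.4 proves the main theorems, and Section 2.5 applies them to `StabLe`. Two longer proofs are given in the appendices.

## 2. Methods

### 2.1 Background

Fix $0<\alpha<2$ and a number of variables $d\ge2$. For a coefficient vector $b$, write $|b|_q=(\sum_k|b_k|^q)^{1/q}$ and $|b|=\max_k|b_k|$. For a variable $R$ observed in $N$ independent samples, write $\|R\|_p=(\sum_{\lambda=1}^N|R_\lambda|^p)^{1/p}$. The positive constants $c,C$ may change from line to line and never depend on $N$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

A *standard* stable variable $Y$ has characteristic function $e^{-|t|^\alpha}$. We denote its density by $\varphi$ and use the following classical facts (Feller, 1971; Zolotarev, 1986).

**Property 1.** If $\varepsilon$ has independent standard coordinates, then $b\cdot\varepsilon$ is distributed as $|b|_\alpha Y$.

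**Property 2.** The density $\varphi$ is even, smooth, positive and strictly decreasing on $[0,\infty)$. Moreover, $\varphi(x)\sim c|x|^{-1-\alpha}$ at infinity and $|\varphi'(x)|\le C(1+|x|)^{-2-\alpha}$.

**Property 3.** Let $a_N=N$ for $0<p<\alpha$, $a_N=N\log N$ for $p=\alpha$, and $a_N=N^{p/\alpha}$ for $p>\alpha$. Then $\|Y\|_p^p/a_N$ converges in law to a positive finite limit, which is constant if $p\le\alpha$.

**Definition 1.** A *centered symmetric $\alpha$-SG model* is given by
$$X=W^*X+Z,\qquad Z_i=\sigma_i\varepsilon_i,$$
where $\sigma_i>0$ and the $\varepsilon_i$ are independent and standard. The edges $j\to i$ with $W^*_{ij}\ne0$ form a directed acyclic graph (DAG) $G^*$.

Subtracting samples in pairs turns any $\alpha$-SG model, with arbitrary skews and locations, into such a model with the same $W^*$ (Kuruoglu, 2001; Misra and Kuruoglu, 2014). This is the first step of `StabLe`, so we work with Definition 1 throughout.

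**Definition 2.** For a DAG $G$ with $|G|$ edges, let $W$ range over the real matrices supported on $G$, and put $R=(I-W)X$. For $p>0$ and a deterministic penalty $\kappa_N\ge0$, define
$$L_p(G)=\sup_W\Big(-N\sum_i\log\|R_i\|_p\Big),\qquad S_p(G)=L_p(G)-\kappa_N|G|,$$
$$L(G)=\sup_{W,\;s_i>0}\ \sum_{i,\lambda}\log\frac{\varphi(R_{i,\lambda}/s_i)}{s_i},\qquad S_{BIC}(G)=L(G)-\frac{|G|}2\log N .$$
A score *selects* $G$ if $G$ is its unique maximizer over all DAGs. It is *consistent* if it selects $G^*$ w.h.p.

For $p<\alpha$ and $\kappa_N=\frac12\log N$, the score $S_p$ is MDC as computed by `StabLe`, up to a term common to all graphs. Negative exponents are degenerate, because a single edge can then make $\|R_i\|_p$ arbitrarily small. A DAG is called *complete* if every two nodes are adjacent.

### 2.2 Graphs with Missing Edges

Put $\tau_k=\|\varepsilon_k\|_p$ and $T=\operatorname{diag}(\tau_k)$. We first approximate the norms of all residuals at once, whether or not their $p$th moments exist.

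**Lemma 1.** *Let $p>0$ and $q=\max(p,\alpha)$. Uniformly over row vectors $b\neq0$,*
$$\|b\cdot\varepsilon\|_p=(1+o_P(1))\,|bT|_q .$$

*Proof.* By homogeneity we may take $|b|=1$. If $p<\alpha$, the uniform law of large numbers and Property 1 give $N^{-1}\|b\cdot\varepsilon\|_p^p\to|b|_\alpha^p\,\mathbb E|Y|^p$ uniformly, which proves the claim.

Let $p\ge\alpha$. For each $\eta>0$ there is $C_\eta$ such that, for all $x\in\mathbb R^d$,
$$\Big|\,\big|\sum_kx_k\big|^p-\sum_k|x_k|^p\Big|\le\eta\sum_k|x_k|^p+C_\eta\sum_{k<l}(|x_k|\wedge|x_l|)^p .$$
This follows from homogeneity and compactness, because the left side vanishes wherever the last sum does. Apply it with $x_k=b_k\varepsilon_{k,\lambda}$ and sum over $\lambda$. Since $|bT|_p\ge\min_k\tau_k$, Property 3 reduces the claim to
$$\sum_\lambda(|\varepsilon_{k,\lambda}|\wedge|\varepsilon_{l,\lambda}|)^p=o_P(a_N)\qquad(k\ne l).$$
Each summand exceeds $t$ with probability $O(t^{-2\alpha/p})$. For $p=\alpha$ the sum is therefore $O_P(N)$. For $p>\alpha$, choose $\alpha/p<s<\min(1,2\alpha/p)$. By subadditivity the $s$th moment of the sum is $O(N)$, so the sum is $O_P(N^{1/s})=o_P(a_N)$. ∎

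The residual vector is $R=M\varepsilon$, where
$$M=(I-W)(I-W^*)^{-1}\operatorname{diag}(\sigma_i),\qquad\det M=\prod_i\sigma_i .$$
Let $M_i$ denote row $i$, and let $L_0=-N\sum_i\log(\sigma_i\tau_i)$. Taking $W=W^*$ shows that $L_p(G^*)\ge L_0$. Lemma 1 gives
$$\frac{L_0-L_p(G)}N=\inf_W\log\frac{\prod_i|M_iT|_q}{|\det MT|}+o_P(1).\tag{1}$$

The next lemma is a uniform version of a known principle, that mixing heavy-tailed sources increases their total log dispersion. Compare Sahmoudi et al. (2005) and Chaudhuri et al. (2026a,b).

**Lemma 2.** *Suppose that $G$ does not contain every directed edge of $G^*$, and let $0<q<2$. The infimum in (1) is bounded away from zero as $T$ ranges over any compact set of positive definite diagonal matrices. Consequently, if $0<p<2$ and $\kappa_N=o(N)$, then $S_p(G)<S_p(G^*)$ w.h.p.*

*Proof.* Suppose the first claim fails along a sequence $(W_n,T_n)$. Normalize the rows of $M_nT_n$ in $l_q$ to obtain $U_n$. Passing to a subsequence, $T_n\to T$ and $U_n\to U$ with $|\det U|\ge1$. Hadamard's inequality gives
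$$1\le|\det U|\le\prod_i|U_i|_2\le\prod_i|U_i|_q=1 .$$
As $q<2$, each row $U_i$ has exactly one nonzero entry. Its position $\pi(i)$ defines a permutation, since $U$ is invertible.

Row $i$ of $U_nT_n^{-1}\operatorname{diag}(\sigma_k^{-1})(I-W^*)$ is a multiple of row $i$ of $I-W_n$. Its limit is a nonzero multiple of row $\pi(i)$ of $I-W^*$. Comparing supports gives
$$\{\pi(i)\}\cup Pa_{G^*}(\pi(i))\subseteq\{i\}\cup Pa_G(i),$$
where $Pa$ denotes the parent set. A nontrivial cycle of $\pi$ would thus be a directed cycle of $G$. Hence $\pi$ is the identity and $G\supseteq G^*$, a contradiction.

The ratio in (1) is unchanged when $T$ is replaced by $T/a_N^{1/p}$. By Property 3, this matrix lies in a suitable compact set with probability arbitrarily close to one. On that event $L_p(G^*)-L_p(G)\ge(c+o_P(1))N$, which dominates the penalty. ∎

### 2.3 Graphs with Superfluous Edges

Now let $G\supseteq G^*$ and fix a node $i$. Put $m=d-1$, $Y=\varepsilon_i$ and $\xi=(\varepsilon_k)_{k\neq i}$. Since $G$ is acyclic, no parent of $i$ in $G$ is a descendant of $i$ in $G^*$. The possible residuals at $i$ are therefore $\sigma_i(Y-v\cdot\xi)$, where $v$ ranges over a subspace $V_i(G)\subseteq\mathbb R^m$ of dimension $|Pa_G(i)|$. Adding a parent strictly enlarges this subspace. Define
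$$Q_N(v)=\|Y-v\cdot\xi\|_p^p-\|Y\|_p^p .$$
Marking the node by a superscript, we have
$$L_p(G)-L_0=-\frac Np\sum_i\log\Big(1+\tau_i^{-p}\min_{V_i(G)}Q_N^{(i)}\Big).\tag{2}$$

Set
$$p_c=\frac{\alpha-1}2,\qquad b_N=\begin{cases}N^{(\alpha-2p-1)/(2\alpha-2p-1)},&p<p_c,\\ \log N,&p=p_c,\\ 1,&p>p_c.\end{cases}$$
Since $p>0$, only the last case occurs when $\alpha\le1$. The following lemma is the central step, and is proved in Appendix A.

**Lemma 3.** *Let $0<p<2$. For subspaces $V\subsetneq V'\subseteq\mathbb R^m$, put $\Delta_N=(\min_VQ_N-\min_{V'}Q_N)/b_N$.*

*(i) $\min_{\mathbb R^m}Q_N=O_P(b_N)$.*

*(ii) There is $C_1$ such that $\liminf_N\Pr(\Delta_N>x,\ \|Y\|_p^p\le C_1a_N)>0$ for every $x>0$.*

*(iii) If $p\le p_c$ and $x_N\to0$, then $\Delta_N>x_N$ w.h.p.*

We also need the behavior of the likelihood. Define
$$D(G)=\inf_W\sum_i\log(|M_i|_\alpha/\sigma_i).$$
By Hadamard's inequality and Lemma 2, $D(G)=0$ if $G\supseteq G^*$, and $D(G)>0$ otherwise. The next lemma is proved in Appendix B.

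**Lemma 4.** *For every DAG $G$, we have $L(G^*)-L(G)=ND(G)+o_P(N)$. If $G\supseteq G^*$, this difference is $O_P(1)$.*

### 2.4 Learning $\alpha$-SG Models

We can now characterize the penalties that recover the graph. Let $r_N=Nb_N/a_N$, that is,

| Exponent | $r_N$ |
|---|---|
| $p<p_c$ | $N^{(\alpha-2p-1)/(2\alpha-2p-1)}$ |
| $p=p_c$ | $\log N$ |
| $p_c<p<\alpha$ | $1$ |
| $p=\alpha$ | $1/\log N$ |
| $\alpha<p<2$ | $N^{1-p/\alpha}$ |

**Theorem 1.** *Let $0<\alpha<2$, $0<p<2$ and $\kappa_N=o(N)$.*

*(a) If $\kappa_N/r_N\to\infty$, then $S_p$ is consistent.*

*(b) Conversely, if $G^*$ is not complete and $S_p$ is consistent, then $\kappa_N/r_N\to\infty$.*

*(c) If $p\le p_c$ and $\kappa_N/r_N\to0$, then w.h.p. every maximizer of $S_p$ is a complete DAG containing $G^*$.*

*Proof.* There are finitely many DAGs, so by Lemma 2 every maximizer contains $G^*$ w.h.p.

Since $b_N=o(a_N)$, equation (2), Property 3 and Lemma 3(i) give
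$$L_p(G)-L_p(G^*)=O_P(r_N)\qquad(G\supseteq G^*).\tag{3}$$
A strict supergraph pays an additional penalty of at least $\kappa_N$. This proves (a).

Let $G\supseteq G^*$ be incomplete. Joining two nonadjacent nodes in accordance with a topological order produces a DAG $G'$ with one more parent at some node $i$. Take $V=V_i(G)$ and $V'=V_i(G')$. Equation (2) and the inequality $\log(x/y)\ge(x-y)/x$ give
$$L_p(G')-L_p(G)\ge r_N\,\Delta_N\,\frac{a_N}{p\,\tau_i^p}.\tag{4}$$

Suppose $\kappa_N\le Kr_N$ along a subsequence. Apply (4) with $G=G^*$, and Lemma 3(ii) with $x=pC_1K$. Along that subsequence, $G'$ beats $G^*$ with probability bounded away from zero. This proves (b).

Under the hypothesis of (c), Lemma 3(iii) and (4) show that w.h.p. every incomplete $G\supseteq G^*$ is beaten by its extension $G'$. ∎

The second theorem gives the exact range of the equivalence between MDC and BIC.

**Theorem 2.** *Let $0<\alpha<2$, $p>0$ and $\kappa_N=\frac12\log N$.*

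*(a) $S_{BIC}$ is consistent.*

*(b) The scores $S_p$ and $S_{BIC}$ select the same graph w.h.p. in every $\alpha$-SG model if and only if*
$$\frac{\alpha-1}2<p<2 .$$

*(c) If $p_c<p<\alpha$, then for every DAG $G\ne G^*$,*
$$\frac{S_p(G^*)-S_p(G)}{S_{BIC}(G^*)-S_{BIC}(G)}\longrightarrow1\quad\text{in probability}.$$
*For $G\supseteq G^*$, the numerator and denominator differ by $O_P(1)$.*

*(d) If $p<p_c$, then w.h.p. every maximizer of $S_p$ is complete.*

*Proof.* Part (a) follows from Lemma 4, and part (d) from Theorem 1(c).

For (c), first suppose $G\not\supseteq G^*$. As $p<\alpha$, all ratios $\tau_k/\tau_l$ tend to one. By (1) and Lemma 4, both score differences equal $ND(G)+o_P(N)$, with $D(G)>0$. If $G\supsetneq G^*$, then (3) and Lemma 4 show that both equal $\frac12(|G|-|G^*|)\log N+O_P(1)$.

By (a), part (b) asks when $S_p$ is consistent in every model. For $p<2$, Theorem 1 gives the condition $(\log N)/r_N\to\infty$, which is equivalent to $p>p_c$.

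For $p\ge2$, take the two-node model $X_1=Z_1$, $X_2=X_1+Z_2$. If $p=2$, the product of the two residual norms is the square root of the Gram determinant under either orientation. The orientations tie, so $G^*$ is never selected.

If $p>2$, let $p'<2$ be the conjugate exponent, and put $e=(\sigma_1\tau_1,0)$ and $z=(\sigma_1\tau_1,\sigma_2\tau_2)$. By Lemma 1, up to factors $1+o_P(1)$, the optimal product is $|\det(e,z)|$ for the true orientation and
$$|z|_p\min_t|e-tz|_p=|\det(e,z)|\,\frac{|z|_p}{|z|_{p'}}$$
for the reverse one. By Property 3, $\log(z_1/z_2)$ is tight, so $|z|_p/|z|_{p'}<1$ is bounded away from one in probability. The reverse orientation therefore beats $G^*$ w.h.p. ∎

### 2.5 Consequences for the `StabLe` Algorithm

`StabLe` uses the random exponent $\hat\alpha/1.01$. Here $\hat\alpha$ is computed from the sample variance of $\log|\sum_iX_i|$, and is consistent by the law of large numbers (Kuruoglu, 2001). The following corollary covers this choice. It also shows that the graph can be selected without estimating $\alpha$.

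**Corollary 1.** *Let $\kappa_N=\frac12\log N$.*

*(a) A fixed $p>0$ gives a consistent score for all $0<\alpha<2$ and all models if and only if $\frac12\le p<2$.*

*(b) If a data-dependent exponent $\hat p$ converges in probability to some $p_0\in(\max(0,p_c),\alpha)$, then $S_{\hat p}$ is consistent. This includes $\hat p=\hat\alpha/1.01$.*

*Proof.* Part (a) follows from Theorem 2(a,b).

For (b), let $J$ be a small closed interval centered at $p_0$. The uniform law of large numbers in Lemma 1 holds jointly in $b$ and $p\in J$. Hence the conclusion of Lemma 2 holds simultaneously for all $p\in J$. Step 6 of Appendix A shows that Lemma 3(i), and therefore (3), also holds uniformly on $J$. Thus w.h.p. all the scores $S_p$ with $p\in J$ select $G^*$, and $\hat p\in J$. ∎

## 3. Discussion

All exponents $0<p<\alpha$ define the same dispersion criterion at the population level, but they do not select the same graph. Above $(\alpha-1)/2$, MDC reproduces every BIC score gap from the true graph to relative error $o(1)$. At the threshold, no constant multiple of $\log N$ is a sufficient penalty. Below it, the penalty must grow polynomially. Misra and Kuruoglu reported noisier estimates for smaller $p$ and suggested numerical error as a possible cause. Theorem 1 shows that sufficiently small exponents also fail in exact arithmetic when $\alpha>1$.

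The condition $p<\alpha$ is not needed for selection. Least absolute deviations ($p=1$) works for every $\alpha<2$ and makes each regression a linear program. For $\alpha\le p<2$ even a constant positive penalty is consistent, which parallels the result of Knight (1989) on Akaike's criterion for autoregressions of infinite variance.

Our results concern a fixed model and global maximizers of the score. They do not assert that the local search in `StabLe` finds such a maximizer.

## Appendix A

This appendix proves Lemma 3. We use four standard results.

Call a family of random variables $(g_u)_{u\in[-1,1]^k}$ *$(A,\theta)$-regular* if it is continuous in $u$, has $g_0=0$, and satisfies
$$\mathbb E\sup_{u':\,|u'-u|\le\eta}(g_{u'}-g_u)^2\le A^2\eta^\theta\qquad\text{for all $u$ and }0<\eta\le1 .$$
Such a family is covered by $(3/\eta)^k$ brackets of $L^2$ size $2A\eta^{\theta/2}$. Corollary 19.35 and Theorem 19.28 of van der Vaart (1998) therefore give the first two results.

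**(R1)** For $N$ independent copies of an $(A,\theta)$-regular family,
$$\mathbb E\sup_u\Big|\sum_\lambda(g_{u,\lambda}-\mathbb Eg_u)\Big|\le C_{k,\theta}A\sqrt N .$$

**(R2)** Let the family depend on $N$, with $A,\theta$ fixed. Suppose its covariances converge, and $F_N=\sup_u|g_u|$ satisfies $\mathbb E[F_N^2;F_N>\eta\sqrt N]\to0$ for all $\eta>0$. Then $N^{-1/2}\sum_\lambda(g_{u,\lambda}-\mathbb Eg_u)$ converges weakly, in the uniform norm, to a continuous centered Gaussian process.

**(R3)** (Cameron–Martin theorem; Bogachev, 1998.) Let $\Gamma$ be a continuous centered Gaussian field on $\mathbb R^k$ with $\Gamma(0)=0$ and
$$\mathbb E(\Gamma(u)-\Gamma(u'))^2=\int\big(1-\cos((u-u')\cdot z)\big)\psi(z)\,dz .$$
If $h(u)=\int e^{iu\cdot z}\hat h(z)\,dz$ is real, $\hat h$ is integrable and $\int|\hat h|^2/\psi<\infty$, then $\Gamma+h-h(0)$ and $\Gamma$ have equivalent laws.

**(R4)** (Kim and Pollard, 1990, Lemma 2.6.) A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique minimizer.

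### Step 1. An envelope

Put $g(y,h)=|y-h|^p-|y|^p$ and $g_v=g(Y,v\cdot\xi)$, so that $Q_N(v)=\sum_\lambda g_{v,\lambda}$. For $0<\delta\le2$, let
$$H=\delta|\xi|_1,\qquad F=H(|Y|+H)^{p-1}.$$
Considering $|x|\le2t$ and $|x|>2t$ separately gives
$$\big||x+s|^p-|x|^p\big|\le p\int_{x-t}^{x+t}|z|^{p-1}dz\le Ct(|x|+t)^{p-1}\qquad(|s|\le t).\tag{5}$$
Let $|v|\le\delta$ and $|v-v'|\le\eta\delta$, with $\eta\le1$. Use (5) with $x=Y-v\cdot\xi$ and $t=\eta H$. Since $\frac\eta2(|Y|+H)\le|x|+t\le2(|Y|+H)$, we get
$$|g_v-g_{v'}|\le C\eta^{p\wedge1}F,\qquad\text{and in particular }|g_v|\le CF.\tag{6}$$

For $t>0$, put $y=|Y|\vee t^{1/p}$. If $H\le ty^{1-p}/2$, then $H\le y$ and $F\le t$. To see the latter, use $F\le H(2y)^{p-1}$ when $p\ge1$, and $F\le\min(H|Y|^{p-1},H^p)$ when $p<1$. Since $\Pr(H>x)\le C\delta^\alpha x^{-\alpha}$,
$$\Pr(F>t\mid Y)\le C\delta^\alpha t^{-\alpha}\big(|Y|\vee t^{1/p}\big)^{\alpha(p-1)}.\tag{7}$$

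Let $\delta_N=(b_N/N)^{1/\alpha}$. Part (i) will follow from the two statements
$$\lim_{R\to\infty}\liminf_N\Pr\big(Q_N(v)>0\text{ for all }|v|\ge R\delta_N\big)=1,\tag{8}$$
$$\sup_{|u|\le R}|Q_N(\delta_Nu)|=O_P(b_N)\quad\text{for each }R.\tag{9}$$
By Lemma 1 and Property 3, w.h.p. $Q_N>0$ on $\{|v|\ge1\}$. To prove (8), it remains to treat the shells $\delta/2\le|v|\le\delta$ with $\delta=2^j\delta_N\le2$. It suffices to bound the probability that $Q_N\le0$ somewhere on shell $j$ by a summable sequence independent of $N$.

### Step 2. Part (i) for $p>p_c$

Put $a=\alpha/p$ and $a'=a\wedge1$. Because $p>p_c$, we can choose $s$ with
$$\max\{1,\ \alpha,\ (\alpha-1)/p\}<s<2 .$$
Integrating (7) gives
$$\Pr(F>t)\le C\delta^\alpha\begin{cases}t^{-s},&t\le1,\\ t^{-a},&t\ge1,\end{cases}\qquad\Pr(F>t,\ |Y|^p>t)\le C\delta^\alpha t^{-2a}.\tag{10}$$
The last two bounds use $\mathbb E[|Y|^{\alpha(p-1)};|Y|>x]\le Cx^{\alpha(p-2)}$, which holds because $p<2$. For $t\le1$, the mean of the last factor in (7) is $O(\log(e/t))$ if $\alpha(1-p)\le1$, and $O(t^{\alpha-(\alpha-1)/p})$ otherwise.

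For $K\ge1$, let $[z]_K$ denote $z$ clipped to $[-K,K]$. By (10), for $0<\zeta\le1$,
$$\mathbb E(\zeta F\wedge K)^2=\int_0^K2t\Pr(F>t/\zeta)\,dt\le C\delta^\alpha\zeta^{a'}K^{2-a'}.$$
Together with (6), this shows that $([g_{\delta u}]_K)_u$ is regular with $A^2=C\delta^\alpha K^{2-a'}$ and $\theta=(p\wedge1)a'$.

Next we bound its mean. Since $g(h-y,h)=-g(y,h)$,
$$\mu_K(h):=\mathbb E[g(Y,h)]_K=\int_{|y|<|y-h|}[g(y,h)]_K\,\big(\varphi(y)-\varphi(y-h)\big)\,dy .$$
The integrand is nonnegative by Property 2. For $|h|\ge3$, restricting to $|y|\le1$ gives $\mu_K(h)\ge c(|h|^p\wedge K)$. For $|h|\le1$, (5) and the bound on $\varphi'$ give $\mu_K(h)\le Ch^2$. Also $\mu_K\le K$ everywhere.

On the shell, $\Pr(|v\cdot\xi|\ge x)\ge c\delta^\alpha x^{-\alpha}$ for $x\ge3$. Taking $x=3$ and $x=3K^{1/p}$ gives the second of the bounds
$$0\le\mathbb E[g_v]_K\le CK\delta^\alpha\quad(|v|\le\delta),\qquad\mathbb E[g_v]_K\ge c\delta^\alpha K^{1-a'}\quad(\delta/2\le|v|\le\delta).\tag{11}$$
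The first follows from $\mathbb E(H^2\wedge1)\le C\delta^\alpha$.

On shell $j$, put $n=N\delta^\alpha=2^{j\alpha}$ and $K=n^{3/(4a)}$. If $g_v<-K$ for some $|v|\le\delta$, then $|Y|^p>K$ and $F>K/C$. By (10), the probability that this happens in any sample is at most $CnK^{-2a}=Cn^{-1/2}$. Otherwise, $Q_N(v)\ge\sum_\lambda[g_{v,\lambda}]_K$ throughout the shell. By (R1), (11) and Markov's inequality, the clipped sum is nonpositive somewhere on the shell with probability at most
$$C\frac{(nK^{2-a'})^{1/2}}{nK^{1-a'}}=C\Big(\frac{K^{a'}}n\Big)^{1/2}\le Cn^{-1/8}.$$
These bounds are summable in $j$, which proves (8).

For (9), take $\delta=R\delta_N$ and a large fixed $K$. With probability at least $1-CR^\alpha K^{-a}$, no term is clipped for any $|v|\le\delta$. The clipped sum is uniformly $O_P(1)$ by (R1) and (11). This proves (9).

### Step 3. Part (ii) for $p>p_c$

Here $b_N=1$ and $\delta_N=N^{-1/\alpha}$. Fix $u^*\in V'\setminus V$. We show that $m$ exceptional samples can pull the fit toward $\delta_Nu^*$.

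For a large constant $B$ and $1\le k\le m$, say that a sample has *type $k$* if
$$|Y-Bu^*_k|\le1,\qquad|\delta_N\xi_k-B|\le1,\qquad|\xi_l|\le1\quad(l\ne k).$$
For large $N$ the types are disjoint. By Property 2, $N$ times the probability of each type tends to a limit in $(0,CB^{-\alpha}]$. Hence the event $E$ that each type occurs exactly once has a positive limiting probability.

By (i), (9) and Property 3, there is $C_0$, independent of $B$, such that for large $N$ a set of $N-m$ unconditioned samples satisfies
$$Q_{N-m}(\delta_Nu^*)-\min_{\mathbb R^m}Q_{N-m}\le C_0,\qquad\sum_\lambda|Y_\lambda|^p\le C_0a_N\tag{12}$$
with probability at least $3/4$. Given $E$, the other $N-m$ samples are distributed as independent samples conditioned to have no type. For large $B$, that conditioning event has probability at least $1/2$. Thus (12) holds for them with conditional probability at least $1/2$.

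At $v=\delta_Nu$, the sample of type $k$ has residual $B(u_k^*-u_k)$, with an error of at most $1+|u|_1$. Since $u^*\notin V$, there is $c>0$ with $|u-u^*|\ge c(1+|u|_1)$ for all $u\in V$. For every $u\in V$, one of these $m$ residuals therefore has magnitude at least $cB-1$. At $u^*$, all have magnitude at most $1+|u^*|_1$. On $E$ and (12), it follows that
$$\Delta_N\ge(cB-1)^p-m(1+|u^*|_1)^p-C_0 .$$
This exceeds $x$ when $B$ is large. For fixed $B$, the exceptional samples add only $O(1)$ to $\|Y\|_p^p$. So (ii) holds with $C_1=C_0+1$.

### Step 4. A Gaussian limit, and part (i), for $p\le p_c$

Now $\alpha>1$, $p<1/2$ and $\beta:=2p+1\le\alpha$. Property 1 gives
$$\mathbb Eg_v=\mathbb E|Y|^p\big((1+|v|_\alpha^\alpha)^{p/\alpha}-1\big).\tag{13}$$
Since $\varphi$ is bounded, $\mathbb E[F^2\mid H]\le C\min(H^\beta,H^{2p})$. Hence
$$\mathbb EF^2\le C\omega(\delta),\qquad\omega(\delta)=\begin{cases}\delta^\beta,&\beta<\alpha,\\ \delta^\alpha\log(e/\delta),&\beta=\alpha.\end{cases}$$
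By the definition of $b_N$, the ratio $N\omega(\delta_N)/b_N^2$ tends to a positive constant. Also $\omega(2^j\delta_N)\le2^{j\alpha}\omega(\delta_N)$. By (6), (13) and (R1), the probability that $Q_N\le0$ somewhere on shell $j$ is at most
$$C\frac{\sqrt{N\omega(\delta)}}{N\delta^\alpha}\le C2^{-j\alpha/2}.$$
This proves (8).

We apply (R2) to $\sqrt N g_{\delta_Nu}/b_N$ on an arbitrary fixed cube. Regularity follows from (6). Since $F\le H^p$ and $\alpha/p>2$, the Lindeberg condition follows from
$$Nb_N^{-2}\,\mathbb E[F^2;F>\eta b_N]=O(b_N^{1-\alpha/p})\to0 .$$

To find the covariances, let $w=u'-u\neq0$. A change of variable in the integral over $Y$ gives
$$\mathbb E(g_{\delta u'}-g_{\delta u})^2=\delta^\beta\,\mathbb E\big[|w\cdot\xi|^\beta\,\Psi(\delta u\cdot\xi,\ \delta w\cdot\xi)\big],\tag{14}$$
where
$$\Psi(h,t)=\int(|x-1|^p-|x|^p)^2\varphi(h+tx)\,dx .$$
As $p<1/2$, the function $\Psi$ is bounded and continuous, with $\Psi(0,0)>0$. If $\beta<\alpha$, dominated convergence shows that (14) is asymptotic to $c|w|_\alpha^\beta\,\omega(\delta)$ as $\delta\to0$.

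The same conclusion holds if $\beta=\alpha$. For fixed $\eta>0$, the event $H>\eta$ contributes at most $C\,\mathbb E[H^{2p};H>\eta]=O(\delta^\alpha)$ to (14). On its complement, $\Psi$ is arbitrarily close to $\Psi(0,0)$ when $\eta$ is small. Finally, as $x\to\infty$,
$$\mathbb E\big[|w\cdot\xi|^\alpha;|\xi|_1\le x\big]=\mathbb E\big[|w\cdot\xi|^\alpha;|w\cdot\xi|\le|w|x\big]+O(1)\sim c|w|_\alpha^\alpha\log x .$$
Here the error is at most $(|w|x)^\alpha\Pr(|\xi|_1>x)$, and the asymptotic relation follows from Properties 1 and 2.

By (13), the means of the rescaled family are $O(N^{-1/2})$. Polarization therefore gives convergence of the covariances. From (R2) and (13), locally uniformly in $u$,
$$\frac{Q_N(\delta_Nu)}{b_N}\ \Rightarrow\ Q(u)=\Gamma(u)+c_1|u|_\alpha^\alpha .$$
Here $\Gamma$ is a continuous centered Gaussian field with $\Gamma(0)=0$ and
$$\mathbb E(\Gamma(u)-\Gamma(u'))^2=c_2|u-u'|_\alpha^\beta ,$$
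and $c_1,c_2>0$. This proves (9).

Apply the portmanteau theorem to (8) on the sets $R\le|u|\le R'$, and let $R'\to\infty$. We find that $Q\ge0$ on $\{|u|\ge R\}$ with probability tending to one as $R\to\infty$. Since $Q(0)=0$, the minima of $Q$ on subspaces are almost surely attained. With probability arbitrarily close to one, they and the minima of $Q_N(\delta_N\cdot)$ can be taken within a fixed cube. Consequently,
$$\Delta_N\Rightarrow\Delta(Q):=\inf_VQ-\inf_{V'}Q .$$

### Step 5. Parts (ii) and (iii) for $p\le p_c$

Since $\|Y\|_p^p/a_N$ tends to a constant, it suffices to show that $\Delta(Q)$ has unbounded support and is almost surely positive.

Call $h$ *admissible* if $\Gamma+h-h(0)$ and $\Gamma$ have equivalent laws. Sums of admissible functions are admissible. Let $h_1,\dots,h_m$ be compactly supported $C^1$ functions on $\mathbb R$ with absolutely continuous derivatives. Then $|\hat h_k(z)|\le C(1+|z|)^{-2}$, and since $\alpha<2$,
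$$\int|\hat h_k(z)|^2(1+|z|)^{1+\alpha}dz<\infty.\tag{15}$$

Suppose $\beta<\alpha$. The identity $|u|_\alpha^\beta=c\int_0^\infty(1-\mathbb E\cos(tu\cdot\xi))\,t^{-1-\beta}dt$ shows that $\Gamma$ has spectral density
$$\psi(z)=c\int_0^\infty t^{-1-\beta-m}\prod_k\varphi(z_k/t)\,dt\ \ge\ c\prod_k(1+|z_k|)^{-1-\alpha}.$$
The lower bound comes from $1\le t\le2$. By (15) and (R3), the product $\prod_kh_k(u_k)$ is admissible.

Suppose $\beta=\alpha$. Then $\Gamma$ has the law of $\sum_k\Gamma_k(u_k)$, where the $\Gamma_k$ are independent with spectral density $c|z|^{-1-\alpha}$. By (15) and (R3), the sum $\sum_kh_k(u_k)$ is admissible.

*Unbounded support.* Fix $u^*\in V'\setminus V$, at distance $r$ from $V$ in the maximum norm. Take a smooth $\chi$ supported in $(-r,r)$, with $0\le\chi\le1=\chi(0)$. Let $h$ be minus the product of the $\chi(u_k-u_k^*)$ if $\beta<\alpha$, and minus their sum if $\beta=\alpha$. Then $h(u^*)\le\inf_Vh-1$, so for $B>0$,
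$$\Delta(Q+Bh)\ge\inf_VQ-Q(u^*)+B .$$
For large $B$, this exceeds any given $x$ with positive probability. The function $Bh$ is admissible, and $\Delta$ ignores additive constants. Hence $\Pr(\Delta(Q)>x)>0$.

*Positivity.* We adapt the shift argument of Cattaneo et al. (2025). Call $u\in V'$ a *trough* of a function if it minimizes that function over $\{u'\in V':|u'-u|\le1\}$.

Suppose $\Pr(\Delta(Q)=0)>0$. Then for some $R$, with positive probability $Q$ has a trough in $V_R=\{u\in V:|u|\le R\}$. As $\alpha>1$, smooth cutoffs of the functions $|u_k|^\alpha$ give an admissible function equal to $c_1|u|_\alpha^\alpha$ on $\{|u|\le R+1\}$. So $\Gamma$ also has a trough in $V_R$ with positive probability.

The increments of $\Gamma$ are stationary. The same positive probability therefore applies to each of the disjoint sets $V_R+tu^*$, $0\le t\le1$. Thus the expected number of troughs of $\Gamma$ in some bounded set is infinite.

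On the other hand, apply (R4) to the closed balls of radius $1/2$ in $V'$ centered on a countable dense set. Two troughs at distance less than $1/2$ would both minimize $\Gamma$ on one of these balls. Troughs are therefore almost surely $1/2$-separated, and a bounded set contains a bounded number of them. This contradiction completes the proof of Lemma 3. ∎

### Step 6. Uniformity in the exponent

This step is needed only for Corollary 1(b). Choose $\max(0,p_c)<p_1<p_2<\alpha$ with $J\subset(p_1,p_2)$. Mark the exponent by a superscript, and put $\bar F=F^{(p_1)}+F^{(p_2)}$.

For $p\in J$, both $p|z|^{p-1}$ and its derivative in $p$ are bounded by $C(|z|^{p_1-1}+|z|^{p_2-1})$. So (5) gives, in place of (6),
$$|g_v^{(p)}-g_{v'}^{(p')}|\le C\big(\eta^{p_1\wedge1}+|p-p'|\big)\bar F .$$
The first bound in (10) holds for $\bar F$ with $a=\alpha/p_2>1$, so that $a'=1$. The bounds (11) are uniform on $J$. Finally, $g_v^{(p)}<-K$ forces $|Y|>1$, and hence $|Y|^{p_2}>K$ and $F^{(p_2)}\ge F^{(p)}>K/C$.

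These are all the estimates used in Step 2. That step therefore applies with $p$ as one more coordinate of the index cube, and gives $\sup_{p\in J}|\min Q_N^{(p)}|=O_P(1)$. ∎

## Appendix B

This appendix proves Lemma 4.

Put $\rho=-\log\varphi$ and $\mathcal H=\mathbb E\rho(Y)$. Property 2 gives
$$|\rho'(x)|\le\frac C{1+|x|},\qquad\big|\rho(x)-(1+\alpha)\log(1+|x|)\big|\le C .$$
For $b\ne0$, define
$$\Lambda_N(b)=\frac1N\sum_\lambda\rho(b\cdot\varepsilon_\lambda)-\log|b|_\alpha .$$
Its mean is $\mathcal H+k(\log|b|_\alpha)$, where $k(t)$ is the Kullback–Leibler divergence of the law of $e^tY$ from that of $Y$. Pinsker's inequality, applied to the set $[-1,1]$, gives $k(t)\ge c(t^2\wedge1)$.

We first control $\Lambda_N$ near zero and at infinity. We have $\Lambda_N(b)\ge\rho(0)-\log|b|_\alpha$, which diverges as $b\to0$. Next choose $\eta>0$ with $(1+\alpha)\,\mathbb E\min(1,|Y|/\eta)>1+\alpha/2$. Concavity gives
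$$\log(1+t|x|)\ge\min(1,|x|/\eta)\log(1+t\eta).$$
By the uniform law of large numbers on $\{|b|_\alpha=1\}$, w.h.p. all such $b$ and all $t>0$ satisfy
$$\Lambda_N(tb)\ge(1+\alpha/2)\log(1+t\eta)-\log t-C .$$
Hence w.h.p. $\Lambda_N\ge\mathcal H+1$ outside a fixed compact annulus. On the annulus, $\Lambda_N$ converges uniformly to its mean. Therefore, uniformly in $b$,
$$\Lambda_N(b)\ge\mathcal H+\min\{k(\log|b|_\alpha),1\}-o_P(1),\qquad\sup_{|b|_\alpha=1}|\Lambda_N(b)-\mathcal H|=o_P(1).\tag{16}$$

Node $i$ contributes $-N(\Lambda_N(M_i/s_i)+\log|M_i|_\alpha)$ to the log-likelihood. Optimizing over the scales and using (16) gives
$$L(G)/N=-\inf_W\sum_i\log|M_i|_\alpha-d\,\mathcal H+o_P(1).$$
This proves the first claim.

Now let $G\supseteq G^*$. Use the notation of Section 2.3, and write $s_i=\sigma_ie^{-t}$. The gain in log-likelihood at node $i$ over the true parameters is $-\sum_\lambda\ell_{t,v,\lambda}$, where
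$$\ell_{t,v}=\rho\big(e^t(Y-v\cdot\xi)\big)-t-\rho(Y).$$
It suffices to prove that $\inf_{t,v}\sum_\lambda\ell_{t,v,\lambda}=O_P(1)$. With $\nu=\alpha^{-1}\log(1+|v|_\alpha^\alpha)$, we have
$$\frac1N\sum_\lambda\ell_{t,v,\lambda}=\Lambda_N\big(e^t(1,-v)\big)+\nu-\Lambda_N(1,0),\qquad\mathbb E\ell_{t,v}=\nu+k(t+\nu).$$
By (16), w.h.p. the sum is positive outside any fixed neighborhood of the origin. On bounded sets, $\mathbb E\ell_{t,v}\ge c(t^2+|v|^\alpha)$.

For $|t|,|t'|\le2$, the bound on $\rho'$ gives
$$|\ell_{t,v}-\ell_{t',v'}|\le C|t-t'|+C\log\big(1+|v-v'|\,|\xi|_1\big).$$
Integrating the tail bound for $|\xi|_1$ gives $\mathbb E\log^2(1+x|\xi|_1)\le Cx^\alpha$. Thus, for $r\le2$, the family $\ell$ on the box
$$B_r=\{|t|\le r,\ |v|\le r^{2/\alpha}\}$$
is $(Cr,\alpha)$-regular after rescaling to the unit cube.

On $B_r\setminus B_{r/2}$ its mean is at least $cr^2$. Take $r=2^j/\sqrt N$. By (R1), the sum is nonpositive somewhere on this set with probability at most $C2^{-j}$. So, with probability arbitrarily close to one, the infimum can be taken over $B_{R/\sqrt N}$ for a fixed $R$. On that box the mean is nonnegative, and the centered sum is uniformly $O_P(1)$ by (R1). This proves the second claim. ∎
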